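# Smooth Two-Coalition Zero-Sum Games With Byzantine Infiltrators: Exact Tolerance in a Nearly Optimal Number of Broadcast Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two coalitions play a smooth convex–concave zero-sum game under edge agreements, and up to a fraction $\rho$ of each coalition sends arbitrary messages. We assume that the honest gradients obey the standard $(G,B)$-dissimilarity bound, that agents can broadcast reliably within their coalition, and that each coalition publishes one scalar per round. When $\rho$ corresponds to whole numbers of agents, the minimax mean squared equilibrium residual is exactly $\rho G^2/(1-(2+B^2)\rho)$, and it is infinite if the denominator is not positive. Our algorithm comes within any fixed factor above this value, plus $\varepsilon^2$, in $\widetilde O(1/\varepsilon)$ rounds. It takes $\widetilde O(\kappa)\log(1/\varepsilon)$ rounds in strongly convex–concave games with condition number $\kappa$. These are the optimal fault-free counts up to logarithmic factors, and they do not depend on the number of agents or the dimension. The usual defense cannot achieve this: for $B>0$, deterministic methods that see only robust aggregates of the gradients need $\kappa^{\chi}$ rounds, for an exponent $\chi>1$ that we determine exactly.**

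***Index Terms*—Byzantine agents, distributed algorithm, edge agreements, Nash equilibrium.**

## Nomenclature

| Symbol | Explanation |
|---|---|
| $\mathcal V_l,\ \mathcal H_l$ | Coalition $l\in\{1,2\}$ and its honest members. |
| $z=(x,y)$ | States of the two coalitions. |
| $F(z)$ | Projected gradient field of the game. |
| $\rho\in(0,1/2)$ | Bound on the fraction of infiltrators. |
| $\beta=\rho/(1-2\rho)$ | Optimal aggregation coefficient. |
| $\alpha=B\sqrt\beta$ | Relative error left by optimal aggregation. |
| $\gamma=1-(2+B^2)\rho$ | Margin to breakdown. |
| $\Gamma^2=\rho G^2/\gamma$ | Minimax squared residual. |

## I. Introduction

Distributed equilibrium seeking lets a network solve a game that no single agent knows in full. In the two-network zero-sum games of [1] and [2], two opposing coalitions hold the same objective, and each divides it among its members in its own way. Lei *et al.* [3] added edge agreements [4], which let a coalition keep a formation, and proposed a projected subgradient method. These works describe a hostile setting but assume that every member is loyal. This leaves open how many disloyal members a coalition can bear, and what they cost in accuracy and time.

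For minimization, the accuracy question is largely understood. Under $(G,B)$-dissimilarity, Allouah *et al.* [5] proved that a faulty fraction of $1/(2+B^2)$ cannot be tolerated and that a squared error of order $\Gamma^2$ is unavoidable. Gradient descent with the robust aggregators of [6] matches the tolerated fraction and the error up to constant factors. For saddle problems, robust aggregation has been combined with descent–ascent and extragradient steps, assuming identically distributed data [7] or a constant dissimilarity bound [8]. Attacks on state estimates and on supervised team games are studied in [9] and [10]. We know of no method for games that reaches the threshold of [5].

Two coalitions pose a particular difficulty. A defense changes the weights of the agents. Since the coalitions divide the objective differently, the reweighted game is in general neither zero-sum nor monotone. We turn this defect into a test. If a suitable iteration fails to make progress, its trajectory shows how the weights should be corrected.

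Our results assume smooth convex–concave objectives, $(G,B)$-dissimilarity, attacks on messages only, and reliable broadcast within each coalition. The contributions are the following.

1) We determine the exact breakdown point and minimax residual. With one public scalar per coalition and round, we approach them at the fault-free rate, up to logarithmic factors (Theorems 1 and 2).
2) With no messages between the coalitions, we approach the same residual in time average at a slower polynomial rate (Theorem 3).
3) For $G=0$ and $0<\alpha<1$, the best exponent of $\kappa$ for deterministic methods based on aggregation alone is $\pi/(2\arccos\alpha)$. It exceeds one and tends to infinity at the breakdown point (Theorem 4).

Several ideas are borrowed. Scoring agents over time appears in [11], and regret minimization over weights in [12]. The inequality for monotone maps in Lemma 4 goes back to [13] and [14], and our memory coefficients are those of fractional differences [15]. Theorem 2 adapts the construction of [5], and Theorem 4 uses a resisting oracle as in [20]. To our knowledge, the sharp inequality of Lemma 2, the use of a polar factor as a finite-horizon multiplier, and their combination are new.

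Sections II and III give the tools and the model. Section IV states the results, Section V works through an example, and Section VI concludes. All proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Norms are Euclidean, and $\mathbf 1$ is the all-ones vector. A bold letter such as $\mathbf v=(v_0,\dots,v_{n-1})$ denotes a sequence of vectors, with $\langle\mathbf v,\mathbf v'\rangle=\sum_t\langle v_t,v_t'\rangle$. An $n\times n$ matrix acts on a sequence through its time index.

### B. Weights and Online Learning

Let $\operatorname{av}$ denote the average over the $m_l$ agents of coalition $l$. Products and quotients of vectors indexed by agents are entrywise. Put $\langle a,b\rangle_l=\operatorname{av}(ab)$, with norm $\|\cdot\|_l$, and let $\langle\cdot,\cdot\rangle_{\mathcal V}$ be the sum of these products over both coalitions. Define
$$\mathcal W_l=\{w:\ 0\le w_i\le 1/(1-\rho),\ \operatorname{av}(w)=1\}.$$
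For $w,w'\in\mathcal W_l$ we have $\operatorname{av}|w-w'|=2\operatorname{av}\max(w,w')-2$, and therefore
$$\operatorname{av}|w-w'|\le4\rho,\qquad \|w-w'\|_l^2\le8\rho. \tag{1}$$
For vectors $u=(u_i)$, write $u_w=\operatorname{av}(wu)$ and $V_w=\operatorname{av}(w\|u-u_w\|^2)$.

*Lemma 1 (See [16]):* Let $\mathcal K$ be closed and convex with diameter at most $\Delta$, let $w_1\in\mathcal K$, and let $\|h_k\|\le H'$. Let $w_{k+1}$ be the projection of $w_k+\Delta h_k/(H'\sqrt N)$ onto $\mathcal K$. Then $\sum_{k=1}^N\langle h_k,w-w_k\rangle\le\Delta H'\sqrt N$ for all $w\in\mathcal K$.

### C. Fractional Differences

For $0<\nu<1$, write $(1-\zeta)^\nu=1-\sum_{j\ge1}p_j\zeta^j$. Then $p_1=\nu$ and $p_{j+1}=p_j(j-\nu)/(j+1)$. The $p_j$ are positive, decrease, and sum to one.

Let $D^s$ be the $n\times n$ lower triangular Toeplitz matrix generated by $(1-\zeta)^s$, so that $D^sD^{s'}=D^{s+s'}$. Define
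$$\Pi=\big((D^\nu)^\top D^\nu\big)^{1/2},\qquad Q=\Pi D^{-\nu}. \tag{2}$$
The matrix $Q$ is orthogonal. Its size is always the length of the sequence on which it acts.

## III. Problem Setup

Each agent has a state in $\mathbb R^d$. As in [3], the states must satisfy
$$A_{i,j}(x_i-x_j)=b_{i,j}\ \ \forall(j,i)\in\mathcal E_1,\qquad A_{i,j}(y_i-y_j)=b_{i,j}\ \ \forall(j,i)\in\mathcal E_2,$$
where $\mathcal E_l$ is the edge set of coalition $l$. These agreements are solvable and are known within the coalition. Let $\Omega_l$ be their affine solution set, $P_l$ the orthogonal projector onto its direction space, and $\Omega=\Omega_1\times\Omega_2$.

An unknown set $\mathcal H_l$ of at least $(1-\rho)m_l$ agents is honest. Their differentiable private functions satisfy the zero-sum identity
$$U=\frac1{|\mathcal H_1|}\sum_{i\in\mathcal H_1}f_i=\frac1{|\mathcal H_2|}\sum_{j\in\mathcal H_2}g_j.$$
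Coalition 1 minimizes $U$ and coalition 2 maximizes it. Put $F=(P_1\nabla_xU,\,-P_2\nabla_yU)$.

*Assumption 1:* On $\Omega$, the map $F$ is $L$-Lipschitz, and $U$ is $\mu$-strongly convex–concave for some $\mu\ge0$. A Nash equilibrium exists within distance $R$ of the initial profile $z_{\rm in}\in\Omega$.

Thus $\langle F(z)-F(z'),z-z'\rangle\ge\mu\|z-z'\|^2$, and the equilibria are the zeros of $F$. A coalition that deviates by a distance $s$ gains at most $s\|F(z)\|$. We call $\|F(z)\|$ the *residual*, and write $\kappa=L/\mu$ when $\mu>0$.

In one *round*, a profile $z\in\Omega$ is played and every agent sends a report $u_i$. Honest reports are $P_1\nabla_xf_i(z)$ or $-P_2\nabla_yg_j(z)$. Receivers apply $P_l$ to every report and treat a missing one as zero.

*Assumption 2:* Infiltrators may collude and send arbitrary messages, but they move as their coalition prescribes. All honest members of a coalition receive the same list of its reports, with the honest reports unchanged. Each coalition may publish one scalar per round to all agents.

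Such a broadcast is provided by a trusted coordinator. It can also be implemented on an undirected graph of connectivity greater than $2\rho m_l$ when $\rho<1/3$ [17].

Let $w^*\in\mathcal W_l$ equal $m_l/|\mathcal H_l|$ on $\mathcal H_l$ and zero elsewhere. Let $V(z)$ be the sum over both coalitions of the honest variance $V_{w^*}$.

*Assumption 3:* $V(z)\le G^2+B^2\|F(z)\|^2$ for all $z\in\Omega$.

If $\gamma>0$, then $1-\alpha^2\ge\gamma$ and $1-2\rho\ge\gamma$, and Assumption 3 becomes
$$\beta V(z)\le(1-\alpha^2)\Gamma^2+\alpha^2\|F(z)\|^2. \tag{3}$$

*Remark 1:* Assumption 3 is the condition of [5], applied to projected gradients. The term with $B$ is already needed for quadratic costs whose reports have different linear parts. Edge agreements can create the required similarity. For example, if the formation can only translate, then gradients supported on different agents' states can have the same projection.

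The constants in the assumptions are known to the agents. We count rounds, and do not count local computation or the messages that implement a broadcast.

## IV. Main Result

Suppose $\gamma>0$. The algorithm has three ingredients.

The first is an aggregate $c^l$ of the reports of coalition $l$. If at least $(1-\rho)m_l$ reports coincide, $c^l$ is their common value. Otherwise,
$$c^l=u_w,\qquad w\in\arg\min_{w\in\mathcal W_l,\ w>0}\ \big\{\rho\ln V_w-\operatorname{av}(\ln w)\big\}, \tag{4}$$
with a common tie-breaking rule. Any stationary point would serve equally well. Coalition $l$ publishes $\|c^l\|$. With $c=(c^1,c^2)$, all agents then know the *gauge*
$$s=2(\|c\|+\Gamma)/\gamma.$$

The second ingredient is a score, defined for positive $w\in\mathcal W_l$ by
$$a_i(u,w)=\frac{V_w}{1-2\rho}\Big(\frac1{w_i}-1\Big)-\beta\|u_i-u_w\|^2. \tag{5}$$

The third is an iteration with long memory, driven by directions $v_t$:
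$$z_{t+1}=z_0+\sum_{j=1}^{t}p_j(z_{t+1-j}-z_0)-\eta v_t. \tag{6}$$
Each coalition computes its own block of (6).

Let $\mu>0$, $\delta\in(0,1]$ and $\varepsilon>0$. Put $\theta=10^{-6}\delta\gamma^5$, and let $T$ be the least positive integer with $T\ge16\kappa\theta^{-2}\ln^3(eT)$. Set
$$\Lambda=\ln(eT),\quad \nu=1-\frac1\Lambda,\quad \eta=\frac1{8L\Lambda},\quad K=\frac\Lambda\theta,$$
$$\underline w=\frac{\theta}{100K^3},\quad H=\frac{20K^2}{\gamma\underline w},\quad N=\big\lceil(6H/\theta)^2\big\rceil.$$

**Algorithm 1.** Play $z_{\rm in}$, make it the *checkpoint*, and let $r$ be its gauge. Set $w=\mathbf 1$. Then repeat the following *epoch*.

1) If $r\le\varepsilon$, return the checkpoint. If $N$ weight updates have occurred since the checkpoint was set, return the list of all profiles played in the complete epochs among those $N$.
2) Let $z_0$ be the checkpoint. For $t=0,1,\dots$, play $z_t$ and compute its gauge $s_t$. If $s_t\le r/2$, make $z_t$ the checkpoint, set $r=s_t$, and start a new epoch. Otherwise, project each report onto the ball of radius $Ks_t/\rho$ about zero, obtaining $\bar u_{i,t}$. Let $v_t$ consist of the two weighted means $\operatorname{av}(w\bar u_t)$, and apply (6).
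3) Let $S$ be the sum of the $s_t^2$ in this epoch so far. The epoch is *aborted* as soon as $S\ge S_0:=144Tr^2/\gamma^2$. Otherwise it is *complete* after $T$ rounds.
4) After an aborted or complete epoch, each coalition computes, using its own block of $Q\mathbf v$,
$$h_i=\frac1{\max(S,S_0)}\sum_t\Big(a_i(\bar u_t,w)-2K\big\langle\bar u_{i,t},(Q\mathbf v)_t\big\rangle\Big). \tag{7}$$
It replaces $w$ by the projection of $w+\sqrt8\rho h/(H\sqrt N)$ onto $\{w\in\mathcal W_l: w_i\ge\underline w\ \forall i\}$.

Below, $\hat z$ is a uniformly drawn member of the returned list. The symbol $\mathsf P(\kappa)$ denotes a quantity bounded by a universal polynomial in $\ln(2\kappa)$, $1/\gamma$ and $1/\delta$.

***Theorem 1:*** Let Assumptions 1–3 hold, with $\gamma>0$. The following statements hold for every behavior of the infiltrators, and every played profile satisfies all edge agreements.

a) If $\mu>0$, Algorithm 1 stops within $\kappa\,\mathsf P(\kappa)\ln(2+\|F(z_{\rm in})\|/\varepsilon)$ rounds, and
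$$\mathbb E\|F(\hat z)\|^2\le\max\{(1+\delta)\Gamma^2,\ \varepsilon^2\}.$$

b) If $\mu=0$, put $\kappa'=1+LR/\varepsilon$. Applied to a regularized game, Algorithm 1 stops within $\kappa'\,\mathsf P(\kappa')$ rounds, and
$$\mathbb E\|F(\hat z)\|^2\le(1+\delta)\Gamma^2+\varepsilon^2.$$

*Remark 2:* Even with identical agents and no infiltrators, deterministic first-order methods in high dimension need order $\kappa\ln(1/\varepsilon)$ rounds [18] or $LR/\varepsilon$ rounds [19] to reach a small residual $\varepsilon$. For fixed $\gamma$ and $\delta$, Theorem 1 matches these counts up to logarithmic factors. The factor $\mathsf P$ is large, and we have not optimized it.

Neither the condition $\gamma>0$ nor the value $\Gamma^2$ can be improved.

***Theorem 2:*** Let $\rho m_1$ and $\rho m_2$ be integers and let $0<\mu\le L$. Take $b=\Gamma$ if $\gamma>0$, and any $b>0$ if $\gamma\le0$. For every algorithm whose honest agents output a common $\hat z\in\Omega$, there are a game and an attack satisfying Assumptions 1–3 with $\mathbb E\|F(\hat z)\|^2\ge b^2$. This holds even for randomized algorithms that exchange entire cost functions.

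The published scalars are needed only for speed.

***Theorem 3:*** Let Assumptions 1–3 hold, with $\gamma>0$, and let $\delta\in(0,1]$. Run (6) from $z_{\rm in}$, with $v_t$ equal to the aggregate $c_t$ of round $t$, $\nu=\sqrt{\gamma\delta}/5$ and $\eta=\gamma\delta/(128L)$. No message passes between the coalitions, and for every $n\ge1$,
$$\frac1n\sum_{t<n}\|F(z_t)\|^2\le\max\Big\{(1+\delta)\Gamma^2,\ \frac{2^{21}L^2R^2}{(\gamma\delta)^4\,n^{2\nu}}\Big\}.$$

Finally, call a method *aggregating* if it is deterministic and sees the reports only through one vector per coalition and round. We require this vector to equal $u$ whenever at least a fraction $1-\rho$ of the reports equal $u$. Medians, trimmed means and (4) have this property. The method may combine all past vectors of both coalitions in any way.

***Theorem 4:*** Let $G=0$ and $0<\alpha<1$, and put $\chi=\pi/(2\arccos\alpha)$.

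a) Let $\rho m_1$ and $\rho m_2$ be integers, and let $\kappa\ge\kappa_0:=3/\sqrt{1-\alpha^2}$. Fix $k$ and an aggregating method. There are a game with quadratic convex–concave costs, with $d=6k+3$, and an attack, satisfying Assumptions 1–3, such that the output after $k$ rounds obeys
$$\|F(\hat z)\|\ge\kappa^{-1}\big(1-(\kappa_0/\kappa)^{\chi}\big)^k\|F(z_{\rm in})\|.$$

b) For each $\chi'>\chi$, under Assumptions 1–3 with $\mu>0$, some aggregating method reaches residual $\varepsilon$ in $O_{\alpha,\chi'}\big(\kappa^{\chi'}\ln(2+\|F(z_{\rm in})\|/\varepsilon)\big)$ rounds.

*Proof:* See the Appendix for Theorems 1–4. ■

## V. Example

The following example is computed by hand. Each coalition has ten agents, one of whom is an infiltrator, and keeps a planar formation that can only translate. In orthonormal coordinates $x,y\in\mathbb R^2$ on $\Omega$, let
$$U=\tfrac\mu2\|x\|^2+x^\top y-\tfrac\mu2\|y\|^2.$$
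Let $J$ be the quarter turn and let $\alpha=1/\sqrt2$. Eight honest members of coalition 1 have cost $U+\alpha x^\top Jy$, and the ninth has cost $U-8\alpha x^\top Jy$. All honest members of coalition 2 hold $U$. Then $V=4\|y\|^2\le4\|F\|^2$, so $G=0$, $B=2$ and $\gamma=0.4$.

Suppose the infiltrators simply echo the majority. An aggregating method then sees the field $(\mu x+y+\alpha Jy,\ -x+\mu y)$. One of its eigenvalues is $\mu+\mathrm i\sqrt{1+\mathrm i\alpha}$, whose real part is negative for $\mu<0.33$. Descent–ascent on this field diverges from almost every starting point, for every constant positive step size.

For these values of $\rho$ and $B$ we have $\chi=2$. Over the whole class of such games, aggregating methods need order $\kappa^2$ rounds, whereas Algorithm 1 needs $\widetilde O(\kappa)$.

## VI. Conclusion

In smooth two-coalition zero-sum games with reliable broadcast and $(G,B)$-dissimilar agents, infiltrators set an exactly known limit on accuracy. At any fixed margin below the breakdown point, they increase the number of rounds only by logarithmic factors. Deterministic methods based on aggregation alone are polynomially slower when $B>0$. Nonsmooth costs, networks without reliable broadcast, and the best rate without messages between the coalitions remain open.

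## Appendix

We first prove three lemmas.

*Lemma 2:* For all $w,w'\in\mathcal W_l$ with $w>0$,
$$\|u_{w'}-u_w\|^2-\beta V_{w'}\le\langle a(u,w),w'-w\rangle_l. \tag{8}$$
Moreover, $c^l$ is well defined, and $\|c^l-u_{w'}\|^2\le\beta V_{w'}$ for all $w'\in\mathcal W_l$.

*Proof:* Let $q=u_{w'}-u_w=\operatorname{av}\big((w'-w)(u-u_w)\big)$. The Cauchy–Schwarz inequality and $w_i'\le1/(1-\rho)$ give
$$\|q\|^2\le V_w\big(\operatorname{av}(w'^2/w)-1\big)\le\frac{V_w}{1-\rho}\big(\operatorname{av}(w'/w)-1+\rho\big).$$
Since $\operatorname{av}(w'\|u-u_w\|^2)=V_{w'}+\|q\|^2$, we have
$$\langle a,w'-w\rangle_l=\frac{V_w}{1-2\rho}\big(\operatorname{av}(w'/w)-1+\rho\big)-\beta V_{w'}-\beta\|q\|^2.$$
Now (8) follows from $(1-\rho)/(1-2\rho)=1+\beta$.

Suppose at least $(1-\rho)m_l$ reports equal $c^l$. The others have $w'$-mass at most $\rho/(1-\rho)$. Hence $q=u_{w'}-c^l$ satisfies $\|q\|^2\le\frac{\rho}{1-\rho}(V_{w'}+\|q\|^2)$, which is the claim.

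Otherwise, $V_w$ is positive on the compact set $\mathcal W_l$. The objective in (4) tends to infinity as any weight tends to zero, so a minimizer $w$ exists. Its derivative at $w$ along $w'-w$ equals $-(1-2\rho)\langle a,w'-w\rangle_l/V_w$ and is nonnegative. The claim follows from (8). ■

*Lemma 3:* For every size $n$, the matrices in (2) have the following properties.

a) $\langle\mathbf v,Q\mathbf v\rangle\ge\cos(\nu\pi/2)\|\mathbf v\|^2$.

b) $\Pi$ has nonpositive off-diagonal entries and nonnegative row sums.

c) $\mathbf 1^\top\Pi\mathbf 1\le\frac4\pi(en)^{1-\nu}\ln(en)$.

*Proof:* a) For $\xi\in\mathbb C^n$, the number $\xi^*D^\nu\xi$ is an integral of $(1-e^{\mathrm i\omega})^\nu$ against a nonnegative weight. It therefore lies in the sector $|\arg|\le\nu\pi/2$. If $Q\xi=\lambda\xi$, then $D^\nu=Q^\top\Pi$ gives $\xi^*D^\nu\xi=\bar\lambda\,\xi^*\Pi\xi$. Thus all eigenvalues of the orthogonal matrix $Q$ lie in this sector, which proves a).

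b) For $s<t$,
$$(\Pi^2)_{st}=-p_{t-s}+\sum_{t<j<n}p_{j-s}p_{j-t}\le0,$$
because $p_{j-s}\le p_{t-s}$ and $\sum_jp_j=1$. The vector $D^\nu\mathbf 1$ is positive and decreasing, so $\Pi^2\mathbf 1=(D^\nu)^\top D^\nu\mathbf 1\ge0$. The diagonal entries of $\Pi^2$ are at most 2. Hence $Y=I-\Pi^2/2$ is symmetric, nonnegative and substochastic. The binomial series gives $\Pi=\sqrt2\,(I-\sum_{j\ge1}p_j'Y^j)$, with $p_j'>0$ and $\sum_jp_j'=1$. This proves b).

c) Summing the coefficients of $D^{\nu-1}$ gives
$$\|D^{\nu-1}\|\le\prod_{j=1}^{n-1}\Big(1+\frac{1-\nu}j\Big)\le(en)^{1-\nu}.$$
The square root is operator monotone, so $\Pi\preceq(en)^{1-\nu}(D^\top D)^{1/2}$. The identity $\sqrt\lambda=\frac2\pi\int_0^\infty\frac{\lambda}{\lambda+s^2}\,ds$ yields
$$\mathbf 1^\top(D^\top D)^{1/2}\mathbf 1=\frac2\pi\int_0^\infty\min_\xi\big\{s^{-2}\|D\xi\|^2+\|\mathbf 1-\xi\|^2\big\}\,ds.$$
Take $\xi=0$ for $s<1/n$, $\xi_t=1-(1-s)^{t+1}$ for $1/n\le s\le1$, and $\xi=\mathbf 1$ for $s>1$. The integrand is then at most $n$, $2/s$ and $s^{-2}$, respectively. Integration proves c). ■

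*Lemma 4:* Let (6) be driven by any $v_0,\dots,v_{n-1}$ parallel to $\Omega$. Put $F_t=F(z_t)$ and $F_t^+=F(z_{t+1})$. Then
$$\|\mathbf F^+-\mathbf F\|\le2\eta L\|\mathbf v\|. \tag{9}$$
If $\mu>0$, then
$$\langle\mathbf F,Q\mathbf v\rangle\le2\eta L\|\mathbf v\|^2+\frac{\|F_0\|^2}{4\eta\mu}\mathbf 1^\top\Pi\mathbf 1. \tag{10}$$
If $F(z^*)=0$, then
$$\langle\mathbf F^+,Q\boldsymbol\psi\rangle\ge0,\qquad\text{where }\ \boldsymbol\psi=(D^\nu\mathbf 1)\otimes(z_0-z^*)-\eta\mathbf v. \tag{11}$$

*Proof:* With $\xi_t=z_{t+1}-z_0$, iteration (6) reads $D^\nu\boldsymbol\xi=-\eta\mathbf v$. Its increments are $D\boldsymbol\xi=-\eta D^{1-\nu}\mathbf v$, and $\|D^{1-\nu}\|\le2$. This gives (9).

For any two sequences,
$$\langle\mathbf a,\Pi\mathbf b\rangle=\sum_{s<t}(-\Pi_{st})\langle a_s-a_t,b_s-b_t\rangle+\sum_t(\Pi\mathbf 1)_t\langle a_t,b_t\rangle.$$
All coefficients are nonnegative by Lemma 3b). Fix $z'\in\Omega$, and take $a_t=F_t^+-F(z')$ and $b_t=z_{t+1}-z'$. Monotonicity gives $\langle\mathbf a,\Pi\mathbf b\rangle\ge\mu\langle\mathbf b,\Pi\mathbf b\rangle$.

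For $z'=z^*$ we have $\Pi\mathbf b=Q\boldsymbol\psi$, which proves (11). For $z'=z_0$, completing the square gives
$$\langle\mathbf F^+,\Pi\boldsymbol\xi\rangle\ge\mu\langle\boldsymbol\xi,\Pi\boldsymbol\xi\rangle+\langle\mathbf 1\otimes F_0,\Pi\boldsymbol\xi\rangle\ge-\frac{\|F_0\|^2}{4\mu}\mathbf 1^\top\Pi\mathbf 1.$$
Since $\Pi\boldsymbol\xi=-\eta Q\mathbf v$, this and (9) prove (10). ■

### Proof of Theorem 1

All directions are parallel to $\Omega$, so every played profile is feasible. The rest of the proof has five steps.

*Step 1: Bounds for one round.* Let $M_t=\max(\|F_t\|,\Gamma)$. By Lemma 2 and (3), $\|c_t-F_t\|$ is at most $M_t$ and at most $\Gamma+\alpha\|F_t\|$. Since $1-\alpha\ge\gamma/2$,
$$M_t\le s_t\le6M_t/\gamma. \tag{12}$$
In particular, $r\ge\max(\|F(z_0)\|,\Gamma)$ in every epoch.

By (3), the honest second moment $\|F_t\|^2+V(z_t)$ is at most $(1+1/\beta)s_t^2\le s_t^2/\rho$. Clipping at radius $\tau$ moves a vector $u$ by at most $\|u\|^2/(4\tau)$. Thus the pair $F_t'$ of honest clipped means satisfies
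$$\|F_t'-F_t\|\le s_t/(4K). \tag{13}$$
By (1), changing the weights within $\mathcal W_1\times\mathcal W_2$ changes the pair of clipped means by at most $4\sqrt2Ks_t$. This gives the first bound below. Separating honest agents from infiltrators gives the second:
$$\|v_t\|\le6Ks_t,\qquad\sum_l\operatorname{av}\|\bar u_t\|^2\le3K^2s_t^2/\rho. \tag{14}$$

*Step 2: A large residual makes $h$ point toward the honest weights.* Consider an aborted or complete epoch. Lemma 3 gives $\langle\mathbf v,Q\mathbf v\rangle\ge\|\mathbf v\|^2/\Lambda$ and $\mathbf 1^\top\Pi\mathbf 1\le4\Lambda$. By (10) and (13),
$$\langle\mathbf v-\mathbf F',Q\mathbf v\rangle\ge\frac{3\|\mathbf v\|^2}{4\Lambda}-\frac{\sqrt S\,\|\mathbf v\|}{4K}-8\kappa\Lambda^2r^2\ge\frac{\|\mathbf v\|^2}{2\Lambda}-\frac{\Lambda S}{16K^2}-8\kappa\Lambda^2r^2.$$
Multiplying by $2K$ and using the choice of $T$ gives
$$2K\langle\mathbf v-\mathbf F',Q\mathbf v\rangle\ge\|\mathbf v\|^2/\theta-\theta S/8-\theta Tr^2.$$
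Clipping is nonexpansive, so it does not increase the honest variance. Applying (8) to the clipped reports, we obtain
$$\max(S,S_0)\langle h,w^*-w\rangle_{\mathcal V}\ge\|\mathbf F'-\mathbf v\|^2+\frac{\|\mathbf v\|^2}{\theta}-\beta\sum_tV(z_t)-\frac{\theta S}8-\theta Tr^2.$$
The first two terms on the right sum to at least $\|\mathbf F'\|^2/(1+\theta)$. By (13) and $\|\mathbf F\|^2\le S$, this is at least $\|\mathbf F\|^2-3\theta S/2$. Now (3) gives
$$\langle h,w^*-w\rangle_{\mathcal V}\ge(1-\alpha^2)X-3\theta,\qquad X:=\frac{\sum_t(\|F_t\|^2-\Gamma^2)}{\max(S,S_0)}. \tag{15}$$

*Step 3: The weights have small regret.* For the clipped reports, (1) and (14) give $V_w\le6K^2s_t^2/\rho$ and $\|1/w-\mathbf 1\|_l\le\sqrt{8\rho}/\underline w$. The distances from the clipped reports to their weighted mean are at most $2Ks_t/\rho$, and their root mean square is at most $8Ks_t/\sqrt\rho$. Also $\beta\le\rho/\gamma$. Bounding the two terms of (5) and the last term of (7) in turn, we find
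$$\sqrt\rho\,\|h\|_l\le\frac{17K^2}{\gamma\underline w}+\frac{16K^2}\gamma+21K^3\le H.$$

Suppose that $N$ updates occur at one checkpoint, and let a bar denote the average over these epochs. The vector $w^\circ=(1-\underline w)w^*+\underline w\mathbf 1$ belongs to the set onto which the weights are projected. Lemma 1, applied to each coalition, gives
$$\overline{\langle h,w^\circ-w\rangle_{\mathcal V}}\le6H/\sqrt N\le\theta.$$
Applying (8) with $w'=\mathbf 1$ and using Step 1, we also have
$$\langle h,\mathbf 1-w\rangle_{\mathcal V}\ge-3K^2/\gamma-72K^3\ge-\theta/\underline w.$$
Therefore $\overline{\langle h,w^*-w\rangle_{\mathcal V}}\le2\theta/(1-\underline w)\le3\theta$. By (15),
$$\overline X\le6\theta/\gamma. \tag{16}$$

*Step 4: Proof of a).* Put $X'=144X/\gamma^2$ and $\theta'=\delta\gamma^2/576$. By (16) and the choice of $\theta$, we have $\overline{X'}\le\theta'$.

In an aborted epoch, (12) gives
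$$\sum_t(\|F_t\|^2-\Gamma^2)\ge\gamma^2S/36-2Tr^2\ge\gamma^2S/72,$$
so $X'\ge2$. In a complete epoch, $X'=(T^{-1}\|\mathbf F\|^2-\Gamma^2)/r^2\ge-1$. Hence at least half of the $N$ epochs are complete, and the mean of $X'$ over them is at most $2\theta'$. That is,
$$\mathbb E\|F(\hat z)\|^2\le\Gamma^2+2\theta'r^2. \tag{17}$$
Some returned profile satisfies the same bound, and its gauge exceeded $r/2$. By (12), $r^2\le144\gamma^{-2}(\Gamma^2+2\theta'r^2)$, so $r^2\le288\Gamma^2/\gamma^2$. Substituting in (17) gives the bound $(1+\delta)\Gamma^2$. If the algorithm instead returns the checkpoint, its residual is at most $r\le\varepsilon$.

Each checkpoint costs at most $NT=\kappa\,\mathsf P(\kappa)$ rounds, and each new checkpoint halves $r$. Initially $r\le6\max(\|F(z_{\rm in})\|,\Gamma)/\gamma$, and $r\ge\max(\varepsilon,2\Gamma/\gamma)$ while the algorithm runs. The round count follows.

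*Step 5: Proof of b).* Let $\varsigma=\delta\gamma/8$ and $\mu'=\varepsilon\sqrt{\varsigma\gamma}/(4R)$. Add the appropriate block of $\mu'(z-z_{\rm in})$ to every report. This leaves $V$ unchanged and replaces $F$ by the $\mu'$-strongly monotone field $F^{\rm reg}=F+\mu'(z-z_{\rm in})$.

For the equilibrium $z^*$ of Assumption 1, we have $\langle F(z),z-z^*\rangle\ge0$. Hence $\|F\|\le\|F+\mu'(z-z^*)\|\le\|F^{\rm reg}\|+\mu'R$, and so
$$\|F\|^2\le(1+\varsigma)\|F^{\rm reg}\|^2+\gamma\varepsilon^2/8. \tag{18}$$
The regularized game thus satisfies Assumption 3 with squared constants $G^2+B^2\gamma\varepsilon^2/8$ and $(1+\varsigma)B^2$. Since $\rho B^2<1$, its margin is at least $\gamma(1-\delta/8)$, and its value of $\Gamma^2$ is at most $(\Gamma^2+\varepsilon^2/8)/(1-\delta/8)$.

Apply a) with accuracies $\delta/8$ and $\varepsilon/2$, and then use (18). The error bound follows from $(1+\delta/8)^2/(1-\delta/8)\le1+\delta$. The round count follows because the condition number is $1+L/\mu'$ and $\|F(z_{\rm in})\|\le LR$. ■

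### Proof of Theorem 2

We begin with a construction that Theorem 4 also uses. Impose consensus agreements, so that each $\Omega_l$ is isometric to $\mathbb R^d$. Choose $U$ and two *decoy* functions $f,g$.

In coalition 1, let a fraction $1-2\rho$ of the agents be honest with function $f$. Let a fraction $\rho$ be honest with function $f+\frac{1-\rho}\rho(U-f)$, and let the rest be infiltrators. Do the same in coalition 2 with $g$. Both honest averages equal $U$. With $\widetilde F=(\nabla_xf,-\nabla_yg)$, direct calculation gives
$$\beta V=\|\widetilde F-F\|^2. \tag{19}$$

Now let $d=1$ and $\lambda=\min(\alpha^2,1)$. Consider the two games
$$U^\pm=\frac{(\m\mu x\mp b)^2}{2\mu}-\frac\mu2y^2,\qquad f=g=\frac\mu2(1-\lambda)x^2-\frac\mu2y^2.$$
All resulting functions are convex–concave. With $F_x=\mu x\mp b$, convexity of the square gives
$$\|\widetilde F-F\|^2=\big(\lambda F_x\mp(1-\lambda)b\big)^2\le\lambda F_x^2+(1-\lambda)b^2.$$
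If $\gamma>0$, this is (3). If $\gamma\le0$, then $\lambda=1\le\beta B^2$. Assumption 3 holds in both cases.

Exchange the roles of the two small groups between the two games. In each game, let the infiltrators behave as their group would when honest in the other game. The agents holding the decoys cannot distinguish the executions, so $\hat z$ has the same law in both. The average of $\mathbb E(\mu\hat x-b)^2$ and $\mathbb E(\mu\hat x+b)^2$ is at least $b^2$. ■

### Proof of Theorem 3

Assume $\|\mathbf F\|^2\ge(1+\delta)n\Gamma^2$, since otherwise there is nothing to prove. Lemma 2 and (3) give $\|\mathbf v-\mathbf F\|\le(1-\gamma\delta/4)\|\mathbf F\|$. In particular, $\|\mathbf v\|\le2\|\mathbf F\|$.

By (11) and Lemma 3a), the angle between $-\mathbf F^+$ and $\boldsymbol\psi$ is at least $(1-\nu)\pi/2$, unless one of them vanishes. In all cases,
$$\cos(\nu\pi/2)\|\mathbf F^+\|\le\|\mathbf F^++\boldsymbol\psi/\eta\|\le\|\mathbf F^+-\mathbf v\|+R\|D^\nu\mathbf 1\|/\eta.$$
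We have $\cos(\nu\pi/2)\ge1-\gamma\delta/16$, and (9) gives $2\|\mathbf F^+-\mathbf F\|\le(\gamma\delta/16)\|\mathbf F\|$. Consequently,
$$(\gamma\delta/8)\|\mathbf F\|\le R\|D^\nu\mathbf 1\|/\eta.$$
Finally, $(D^\nu\mathbf 1)_t=\prod_{j=1}^t(1-\nu/j)\le(t+1)^{-\nu}$. Hence $\|D^\nu\mathbf 1\|^2\le2n^{1-2\nu}$, and the bound follows. ■

### Proof of Theorem 4

a) After scaling and translation, assume $L=\kappa_0$, $\mu=\kappa_0/\kappa\le1$ and $z_{\rm in}=0$. Put $\nu=1/\chi$ and $\vartheta=(1-\nu)\pi/2$, so that $\sin\vartheta=\alpha$.

We first work in $\ell^2(\mathbb Z)$. Let $(Zx)_j=x_{j-1}$. Write the symbol of $I-Z$ as $\sigma e^{-\mathrm i\phi}$, where $0\le\sigma\le2$ and $|\phi|\le\pi/2$. The symbol of $-Z$ is then $e^{-2\mathrm i\phi}$.

Let $C$ and $E$ be the real convolution operators with symbols $\sigma^\nu e^{-\mathrm i\phi}/\cos\vartheta$ and $e^{-\mathrm i(1-\nu)\phi}\cos\vartheta-1$. Then $\|C\|\le2/\cos\vartheta$ and $\|E\|\le\sin\vartheta=\alpha$. Comparing symbols gives
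$$C_1:=(I+E)C=-Z(I-Z^\top)^\nu,\qquad C_2:=(I+E)C^\top=(I-Z^\top)^\nu.$$

Choose $\lambda\in(0,1)$ with $(1-\lambda)^\nu=\mu\sqrt\lambda$, so that $\lambda\ge1-\mu^\chi$. Let $x_j^*=\lambda^j$ for $j\ge0$ and $x_j^*=0$ otherwise, and let $y^*=\sqrt\lambda\,x^*$. Writing $x'=x-x^*$ and $y'=y-y^*$, define
$$U=\tfrac\mu2\|x'\|^2+\langle x',Cy'\rangle-\tfrac\mu2\|y'\|^2.$$
Obtain $f$ by replacing $C$ with $(I+E)C$, and obtain $g$ by replacing $C$ with $C(I+E)^\top$. Then $\widetilde F=(\mu x'+C_1y',\,\mu y'-C_2x')$, and
$$\|\widetilde F-F\|^2\le\alpha^2\big(\|Cy'\|^2+\|C^\top x'\|^2\big)\le\alpha^2\|F\|^2.$$
By (19), Assumption 3 holds, and $F$ is $L$-Lipschitz. If the infiltrators echo the decoys, the method sees exactly $\widetilde F$.

Let $\mathcal S_t$ consist of the sequences that vanish at all indices $j\ge t$. For $j\ge0$ we have $(C_2x^*)_j=(1-\lambda)^\nu\lambda^j$. The choice of $\lambda$ therefore gives $\widetilde F(0)\in\mathcal S_1^2$. It follows that $\widetilde F$ maps $\mathcal S_t^2$ into $\mathcal S_{t+1}^2$ for $t\ge0$. Every point of $\mathcal S_k^2$ is at distance at least $\lambda^k\|z^*\|$ from $z^*$.

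We now build a linear isometry $\iota:\mathbb R^d\to\ell^2(\mathbb Z)$ while the method runs.

- When a block of a query, or of the output, contains a new orthogonal direction, map that direction to a unit vector of $\mathcal S_0$ orthogonal to the current range. Such a vector exists because $\mathcal S_0$ has infinite dimension.
- Evaluate $\widetilde F$ at the image of each query. Extend the range to contain both blocks of the answer, and return their preimages.

By induction, the image of the output lies in $\mathcal S_k^2$. Finally, extend the range to contain $x^*$ and the vectors $Cy'$ and $C^\top x'$ of every query. At most $6k+3$ dimensions are used, and we extend $\iota$ arbitrarily to the remaining ones.

Replace $C$, $E$, $x^*$, $y^*$ by $\iota^\top C\iota$, $\iota^\top E\iota$, $\iota^\top x^*$, $\iota^\top y^*$. The resulting finite-dimensional game satisfies the same bounds and gives the same answers at all queries. Hence
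$$\|F(\hat z)\|\ge\mu\lambda^k\|z^*\|\ge\kappa^{-1}\lambda^k\|F(0)\|.$$

b) Choose $\nu\in(1/\chi',1/\chi)$ and put $c_0=\cos(\arcsin\alpha+\nu\pi/2)>0$. Run (6) for $n$ rounds with $v_t=c_t$ and $\eta=c_0/(8L)$.

By Lemma 2, $\|c_t-F_t\|\le\alpha\|F_t\|$, so the angle between $\mathbf F$ and $\mathbf v$ is at most $\arcsin\alpha$. Lemma 3a) then gives $\langle\mathbf F,Q\mathbf v\rangle\ge c_0\|\mathbf v\|^2/2$. By (10) and Lemma 3c),
$$\min_{t<n}\|c_t\|^2\le O_{\alpha,\nu}\big(\kappa n^{-\nu}\ln(en)\big)\|F(z_0)\|^2.$$
The quantities $\|c_t\|$ and $\|F_t\|$ agree up to a factor depending only on $\alpha$. For a suitable $n=O_{\alpha,\chi'}(\kappa^{\chi'})$, restarting at the profile with the smallest $\|c_t\|$ therefore halves the residual. ■

## References

[1] B. Gharesifard and J. Cortés, "Distributed convergence to Nash equilibria in two-network zero-sum games," *Automatica*, vol. 49, no. 6, pp. 1683–1692, 2013.

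[2] Y. Lou, Y. Hong, L. Xie, G. Shi, and K. H. Johansson, "Nash equilibrium computation in subnetwork zero-sum games with switching communications," *IEEE Trans. Autom. Control*, vol. 61, no. 10, pp. 2920–2935, 2016.

[3] D. Lei, J. Wang, J. Liu, J. Xi, and Y. Zheng, "Distributed Nash equilibrium seeking in two-coalition zero-sum games under edge agreements," *IEEE Trans. Autom. Control*, doi: 10.1109/TAC.2025.3597241.

[4] A. Rai and S. Mou, "Distributed algorithms for edge-agreements: More than consensus," in *Proc. IEEE Conf. Decis. Control*, 2023, pp. 4417–4422.

[5] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," in *Proc. NeurIPS*, 2023.

[6] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *Proc. AISTATS*, 2023.

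[7] A. Adibi, A. Mitra, G. J. Pappas, and H. Hassani, "Distributed statistical min-max learning in the presence of Byzantine agents," in *Proc. IEEE Conf. Decis. Control*, 2022.

[8] N. Tupitsa *et al.*, "Byzantine-tolerant methods for distributed variational inequalities," in *Proc. NeurIPS*, 2023.

[9] D. Gadjov and L. Pavel, "An algorithm for resilient Nash equilibrium seeking in the partial information setting," *IEEE Trans. Control Netw. Syst.*, vol. 10, 2023.

[10] J. Zhu, G. Chen, T. Zhu, M. de Carvalho, Z. Yang, and F. He, "Distributed team orchestration via supervisor networks: Convergence, optimality, and resilience," arXiv:2608.09256, 2026.

[11] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *Proc. NeurIPS*, 2018.

[12] S. B. Hopkins, J. Li, and F. Zhang, "Robust and heavy-tailed mean estimation made simple, via regret minimization," in *Proc. NeurIPS*, 2020.

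[13] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, no. 5, pp. 539–549, 1968.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[15] C. Lubich, "Discretized fractional calculus," *SIAM J. Math. Anal.*, vol. 17, no. 3, pp. 704–719, 1986.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] D. Dolev, "The Byzantine generals strike again," *J. Algorithms*, vol. 3, no. 1, pp. 14–30, 1982.

[18] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, vol. 194, pp. 901–935, 2022.

[19] T. Yoon and E. K. Ryu, "Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm," in *Proc. ICML*, 2021.

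[20] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, pp. 153–175, 1992.
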